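\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of a State Estimation Criterion for Delayed Reaction-Diffusion Genetic Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the linear matrix inequality (LMI) criterion of Han, Zhang, Wu and Wang for observers of genetic regulatory networks with time-varying delays, diffusion and Dirichlet boundary conditions. One energy identity is integrated in time, and the integrals of the remaining terms of the LMI are bounded below in terms of the initial data. The triple-integral functional, the double-integral Jensen inequality, the reciprocally convex lemma and Green's second identity are not needed. The error is shown to converge in $H^1$. One coefficient of the printed criterion is divided twice by the delay bound, so that a step of the original proof fails when this bound is below $1$. We prove the corrected criterion for all delay bounds, and the criterion exactly as printed for bounds of at least $5/6$.
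\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} equation models of genetic regulatory networks (GRNs) track the concentrations of mRNAs and proteins \cite{deJong}. Transcription and translation take time, and their products move through the cell, so these models often contain both delays and diffusion. Since only some concentrations can be measured, the others have to be reconstructed by an observer.

Stability of delayed reaction-diffusion GRNs was studied by Ma \textit{et al.} \cite{Ma} and by Han, Zhang and Wang \cite{HZW}. Han, Zhang, Wu and Wang \cite[Theorem 1]{HZWW} then gave LMIs whose solutions yield convergent observers. Their proof differentiates a Lyapunov--Krasovskii functional with fifteen terms and estimates the result with five lemmas. The abstract of the journal version \cite{ZHWW} lists the same tools. All our references to statements and equations are to \cite{HZWW}.

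We prove this criterion by a direct energy estimate. The quadratic form of the LMI splits into an upper bound for the derivative of the energy and a remainder. It suffices to bound the time integral of the remainder from below, and this does not involve the differential equation. The main saving is that the terms which \cite{HZWW} derives from triple integrals are dominated by an unweighted moving average of the squared time derivative. Three groups of delay terms therefore combine into a single expression, namely a nonnegative function minus its own moving average.

Several ideas are borrowed. Describing delays by inequalities integrated over time is the method of integral quadratic constraints \cite{MR,KR,PS}. Our energy is the term $V_1$ of \cite{HZWW}, and we also use one summand of its $V_2$. Testing the equation with both the state and its time derivative is the descriptor method \cite{F,FO}. Lemma \ref{lem:bessel}, and its interpretation as Bessel's inequality, are due to Seuret and Gouaisbaut \cite{SG13,SG15}. Inequality \eqref{eq:R} below is usually obtained from the reciprocally convex lemma of Park, Ko and Jeong \cite{PKJ}; see \cite{SGL} for another view of that lemma through integral inequalities.

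The statement in \cite{HZWW} contains an apparent misprint: a division by the delay bound occurs in its block $\Phi_5$ and again in its matrices $\tilde M_j$. With the second division, inequalities (27) and (29) of \cite{HZWW} are false for delay bounds below $1$ (Example \ref{ex:misprint}). Theorem \ref{thm:main} covers the corrected statement for all delay bounds, and the literal statement when both bounds are at least $5/6$. It thus contains every case of either statement that the original argument establishes. For smaller bounds, we prove the literal statement only in the situation of Remark \ref{rem:const}.

Section II describes the model and proves two elementary lemmas. Section III states and proves the criterion, Section IV contains two examples, and Section V concludes.

\textbf{Notation.} For a symmetric matrix $X\ge0$, put $|z|_X^2=z^TXz$ and $X^\sharp=\diag(X,3X)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $\partial_k=\partial/\partial x_k$. The mean of a function over a one-point interval is its value at that point. The letter $\gamma$ denotes positive constants that may change from line to line but depend neither on time nor on the solution.

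\section{Model description and preliminaries}

Let $\Omega=\prod_{k=1}^l(-L_k,L_k)$. After an equilibrium has been moved to the origin, the GRN of \cite{HZWW} reads
\begin{align*}
\bar m_t&=\textstyle\sum_k D_k\partial_k^2\bar m-A\bar m+Wf(\bar p(t-\sigma(t),x)),\\
\bar p_t&=\textstyle\sum_k D_k^*\partial_k^2\bar p-C\bar p+B\bar m(t-\tau(t),x).
\end{align*}
Here $\bar m,\bar p\in\mathbb R^n$ are the shifted concentrations, $A,B,C,W$ are constant matrices, $D_k,D_k^*>0$ are diagonal, and $f$ is the shifted Hill function. The delays are locally absolutely continuous and satisfy
\begin{equation}\label{eq:delays}
0\le\tau(t)\le\bar\tau,\quad \dot\tau(t)\le\mu_1,\qquad
0\le\sigma(t)\le\bar\sigma,\quad \dot\sigma(t)\le\mu_2 .
\end{equation}

The measured outputs are $M\bar m$ and $N\bar p$. The observer is a copy of the network, with state $(\hat m,\hat p)$ and correction terms $K_1M(\bar m-\hat m)$ and $K_2N(\bar p-\hat p)$. Put
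\[
m=\bar m-\hat m,\quad p=\bar p-\hat p,\quad u=\col(m,p),\quad
\bar f=f(\bar p)-f(\hat p),\quad \mathbf D_k=\diag(D_k,D_k^*).
\]
The error system is
\begin{equation}\label{eq:error}
u_t=\sum_k\mathbf D_k\partial_k^2u+F,\qquad u|_{\partial\Omega}=0,\qquad
F=\begin{bmatrix}W\bar f(t-\sigma(t),x)-(A+K_1M)m\\ Bm(t-\tau(t),x)-(C+K_2N)p\end{bmatrix}.
\end{equation}
Of the nonlinearity we use only its continuity and the sector condition of \cite{HZWW}: with $K=\diag(\xi_1,\dots,\xi_n)>0$,
\begin{equation}\label{eq:sector}
\bar f_i\,(\xi_ip_i-\bar f_i)\ge0,\qquad i=1,\dots,n.
\end{equation}
In particular, $|\bar f_i|\le\xi_i|p_i|$.

Let $d=\max\{\bar\tau,\bar\sigma\}$. Solutions are taken in $H^1(-d,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$ for every $T>0$. This is the standard parabolic regularity for the $C^1$ initial histories of \cite{HZWW}. We measure the state by
\[
\mathcal N(t)=\|u(t)\|_{H^1}^2+\int_{t-d}^t\bigl(\|u(s)\|^2+\|u_t(s)\|^2\bigr)\dd s .
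\]
Note that $\mathcal N(0)$ is at most a constant times the squared $C^1$ norm of the initial history.

\begin{lemma}\label{lem:shift}
Let $h,T>0$, and let $g\ge0$ be integrable on $[-h,T]$.

(a) One has
\[
\int_0^T\Bigl[hg(t)-\int_{t-h}^tg\Bigr]\dd t\ge-h\int_{-h}^0g .
\]

(b) If $g$ is continuous, and $r$ is absolutely continuous with $0\le r\le h$ and $\dot r\le\mu$, then
\[
\int_0^T\bigl[g(t)-(1-\mu)g(t-r(t))\bigr]\dd t\ge-\int_{-h}^0g .
\]
\end{lemma}

\begin{IEEEproof}
For (a), integrate $\int_0^Tg(t-s)\dd t\le\int_{-h}^Tg$ over $s\in[0,h]$. For (b), use $1-\mu\le1-\dot r$ and
$\int_0^T(1-\dot r(t))g(t-r(t))\dd t=\int_{-r(0)}^{T-r(T)}g\le\int_{-h}^Tg$.
\end{IEEEproof}

\begin{lemma}\label{lem:bessel}
Let $w\in H^1(s_0,s_1;\mathbb R^n)$ have mean $\bar w$, let $\ell=s_1-s_0$, and let $X\ge0$. Then
\[
|w(s_1)-w(s_0)|_X^2+3\,|w(s_1)+w(s_0)-2\bar w|_X^2\le\ell\int_{s_0}^{s_1}|\dot w|_X^2 .
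\]
\end{lemma}

\begin{IEEEproof}
Both sides vanish if $\ell=0$. Otherwise, the functions $1$ and $\chi(s)=(2s-s_0-s_1)/\ell$ are orthogonal, with squared norms $\ell$ and $\ell/3$. The two vectors on the left are $\int\dot w$ and $\int\chi\dot w$. Apply Bessel's inequality to $X^{1/2}\dot w$.
\end{IEEEproof}

\section{Observer design}

We first write the LMIs of \cite{HZWW} as quadratic forms. The unknowns are symmetric matrices $Q_1,\dots,Q_5$, $R_1,\dots,R_4$, $M_1,M_2$, diagonal matrices $P_1,P_2,\Lambda_1,\Lambda_2$, and matrices $G_1,G_2,W_1,W_2$. The matrices $Q_2,Q_4,G_1,G_2$ are $2n\times2n$, each $W_j$ has the size of $K_j$, and the others are $n\times n$. Put
\[
\hat R_j=\begin{bmatrix}R_j^\sharp&G_j\\G_j^T&R_j^\sharp\end{bmatrix},\qquad
D_L=\sum_k\frac{D_k}{L_k^2},\qquad D_L^*=\sum_k\frac{D_k^*}{L_k^2},
\]
and fix two scalars $\kappa_1,\kappa_2$.

Write $h=\bar\tau$. For $\tau\in[0,h]$ and $a,b,c,v,y,z\in\mathbb R^n$, let
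\[
\theta=\tau/h,\quad J=\tau y+(h-\tau)z,\quad
\alpha=\col(a-c,\,a+c-2y),\quad \beta=\col(c-b,\,c+b-2z).
\]
Define $\Psi_m(\tau;a,b,c,v,y,z)=\psi_1+\dots+\psi_5$, where
\begin{align*}
\psi_1&=|a|_{Q_1}^2-(1-\mu_1)|c|_{Q_1}^2,\\
\psi_2&=|\col(a,J)|_{Q_2}^2-|\col(b,J)|_{Q_2}^2+2\col(J,hJ)^TQ_2\col(0,a-b),\\
\psi_3&=h^2|a|_{R_3}^2-h\tau|y|_{R_3}^2-h(h-\tau)|z|_{R_3}^2,\\
\psi_4&=h^2|v|_{R_1}^2-|\col(\beta,\alpha)|_{\hat R_1}^2,\\
\psi_5&=\tfrac12h^2|v|_{M_1}^2-|a-y|_{M_1}^2-|c-z|_{M_1}^2-\kappa_1(1-\theta)|\alpha|_{M_1^\sharp}^2 .
\end{align*}
Define $\Psi_p(\sigma;\cdot)$ in the same way, after the replacement
\[
(\bar\tau,\mu_1,\kappa_1,Q_1,Q_2,R_1,R_3,\hat R_1,M_1)\ \longrightarrow\
(\bar\sigma,\mu_2,\kappa_2,Q_3,Q_4,R_2,R_4,\hat R_2,M_2).
\]
For $\varsigma=\col(\varsigma_1,\dots,\varsigma_{14})\in\mathbb R^{14n}$, let
\begin{align*}
\Sigma={}&2(\varsigma_1+\varsigma_9)^T\bigl[P_1W\varsigma_8-(P_1A+W_1M)\varsigma_1\bigr]
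-2|\varsigma_9|_{P_1}^2-\tfrac{\pi^2}{2}|\varsigma_1|_{P_1D_L}^2\\
&+2(\varsigma_4+\varsigma_{10})^T\bigl[P_2B\varsigma_3-(P_2C+W_2N)\varsigma_4\bigr]
-2|\varsigma_{10}|_{P_2}^2-\tfrac{\pi^2}{2}|\varsigma_4|_{P_2D_L^*}^2,\\
\Gamma={}&2\varsigma_7^T\Lambda_1(K\varsigma_4-\varsigma_7)+2\varsigma_8^T\Lambda_2(K\varsigma_6-\varsigma_8)
+|\varsigma_7|_{Q_5}^2-(1-\mu_2)|\varsigma_8|_{Q_5}^2 .
\end{align*}
Finally, let $\Phi(\tau,\sigma)$ be the symmetric matrix determined by
\begin{equation}\label{eq:Phi}
\varsigma^T\Phi(\tau,\sigma)\varsigma=\Sigma+\Gamma
+\Psi_m(\tau;\varsigma_1,\varsigma_2,\varsigma_3,\varsigma_9,\varsigma_{11},\varsigma_{12})
+\Psi_p(\sigma;\varsigma_4,\varsigma_5,\varsigma_6,\varsigma_{10},\varsigma_{13},\varsigma_{14}).
\end{equation}
It is affine in $(\tau,\sigma)$, because the terms of $\psi_2$ that are quadratic in $J$ cancel.

This is the quadratic form of the matrix in \cite[(9)]{HZWW}, with $\tilde M_j=\kappa_jM_j^\sharp$; Remark \ref{rem:dict} matches the blocks. The printed values are $(\kappa_1,\kappa_2)=(1/\bar\tau,1/\bar\sigma)$, and the corrected values are $(1,1)$.

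\begin{theorem}\label{thm:main}
Let $\bar\tau,\bar\sigma>0$, $\mu_1,\mu_2\ge0$ and $\kappa_1,\kappa_2\in[0,6/5]$, and assume \eqref{eq:delays} and \eqref{eq:sector}. Suppose that the unknowns can be chosen so that all $Q_i,R_i,M_j,P_j,\Lambda_j$ are positive definite and
\begin{equation}\label{eq:LMI}
\hat R_1\ge0,\qquad\hat R_2\ge0,\qquad
\Phi(\tau,\sigma)<0\quad\text{for }\tau\in\{0,\bar\tau\},\ \sigma\in\{0,\bar\sigma\}.
\end{equation}
Take the gains $K_j=P_j^{-1}W_j$. Then every solution of \eqref{eq:error} satisfies
\[
\mathcal N(t)\le\gamma\,\mathcal N(0)\quad(t\ge0),\qquad \lim_{t\to\infty}\mathcal N(t)=0 .
\]
In particular, the zero solution of the error system is globally asymptotically stable.
\end{theorem}

\begin{IEEEproof}
We evaluate \eqref{eq:Phi} at $\tau=\tau(t)$, $\sigma=\sigma(t)$ and the following vector $\varsigma(t,x)$. With $w=m(\cdot,x)$, the arguments of $\Psi_m$ are
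\[
a=w(t),\qquad b=w(t-h),\qquad c=w(t-\tau),\qquad v=\dot w(t),
\]
together with the means $y$ and $z$ of $w$ over $[t-\tau,t]$ and $[t-h,t-\tau]$. The arguments of $\Psi_p$ are formed from $p$ in the same way. The two remaining entries are $\varsigma_7=\bar f(t,x)$ and $\varsigma_8=\bar f(t-\sigma,x)$.

\emph{Step 1: the energy identity.}
Put $P=\diag(P_1,P_2)$ and
\[
\mathcal D(t)=\sum_k\int_\Omega|\partial_ku|_{P\mathbf D_k}^2\dd x,\qquad
E(t)=\int_\Omega|u|_P^2\dd x+\mathcal D(t).
\]
The matrices $P\mathbf D_k$ are diagonal and positive, so $E$ is equivalent to $\|u\|_{H^1}^2$. Multiply \eqref{eq:error} by $2(u+u_t)^TP$ and integrate by parts once in $x$:
\begin{equation}\label{eq:energy}
\dot E+2\mathcal D=\int_\Omega\bigl[2(u+u_t)^TPF-2|u_t|_P^2\bigr]\dd x .
\end{equation}
(At the stated regularity, the integration by parts can be done termwise in the sine expansion on $\Omega$.) The lowest sine frequency in direction $k$ is $\pi/(2L_k)$, so $\|\partial_ku_i\|^2\ge\pi^2\|u_i\|^2/(4L_k^2)$. Since $P_jK_j=W_j$, it follows that
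\begin{equation}\label{eq:Sigma}
\dot E\le\int_\Omega\Sigma\dd x .
\end{equation}

\emph{Step 2: the remaining terms.}
We claim that, for all $T>0$,
\begin{equation}\label{eq:rest}
\int_0^T\!\!\int_\Omega(\Gamma+\Psi_m+\Psi_p)\dd x\dd t\ge-\gamma\,\mathcal N(0).
\end{equation}
Fix $x$ such that $u(\cdot,x)\in H^1(-d,T)$, which holds for almost every $x$. For $X\ge0$ put
\[
I_1(X)=h\int_{t-\tau}^t|\dot w|_X^2,\qquad I_2(X)=h\int_{t-h}^{t-\tau}|\dot w|_X^2 .
\]
Lemma \ref{lem:bessel} gives $|\alpha|_{X^\sharp}^2\le\theta I_1(X)$ and $|\beta|_{X^\sharp}^2\le(1-\theta)I_2(X)$.

Since $\hat R_1\ge0$, the function $|\cdot|_{\hat R_1}$ is a seminorm. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:R}
|\col(\beta,\alpha)|_{\hat R_1}\le|\alpha|_{R_1^\sharp}+|\beta|_{R_1^\sharp}
\le\sqrt{\theta I_1(R_1)}+\sqrt{(1-\theta)I_2(R_1)}
\le\sqrt{I_1(R_1)+I_2(R_1)} .
\end{equation}
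Next, $a-y$ is half the sum of the two blocks of $\alpha$. By Cauchy--Schwarz,
$|a-y|_{M_1}^2\le\frac14(1+\frac13)|\alpha|_{M_1^\sharp}^2=\frac13|\alpha|_{M_1^\sharp}^2$.
Likewise $|c-z|_{M_1}^2\le\frac13|\beta|_{M_1^\sharp}^2$. The three terms subtracted in $\psi_5$ therefore total at most
\begin{equation}\label{eq:M}
\Bigl(\frac\theta3+\frac65\theta(1-\theta)\Bigr)I_1(M_1)+\frac13I_2(M_1)
\le\frac12\bigl(I_1(M_1)+I_2(M_1)\bigr).
\end{equation}
The last inequality holds because $36\theta^2-46\theta+15$ has negative discriminant. Also by Cauchy--Schwarz,
$\tau|y|_{R_3}^2+(h-\tau)|z|_{R_3}^2\le\int_{t-h}^t|w|_{R_3}^2$.
Together with \eqref{eq:R} and \eqref{eq:M}, this yields
\begin{equation}\label{eq:average}
\psi_3+\psi_4+\psi_5\ge h\Bigl[hg(t)-\int_{t-h}^tg\Bigr],\qquad
g=|w|_{R_3}^2+|\dot w|_{R_1+M_1/2}^2 .
\end{equation}

Lemma \ref{lem:shift}(a) applies to \eqref{eq:average}, and Lemma \ref{lem:shift}(b) applies to $\psi_1$. For $\psi_2$, note that $J(t)=\int_{t-h}^tw$ and $\dot J=a-b$. Hence
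\[
\psi_2=\frac{\mathrm d}{\mathrm dt}\int_{t-h}^t|\col(w(s),J(t))|_{Q_2}^2\dd s .
\]
The function being differentiated is nonnegative, and at $t=0$ it is at most $\gamma\int_{-h}^0|w|^2$. Altogether,
\[
\int_0^T\Psi_m\dd t\ge-\gamma\int_{-h}^0\bigl(|w|^2+|\dot w|^2\bigr).
\]
The same argument applies to $\Psi_p$. The first two terms of $\Gamma$ are nonnegative by \eqref{eq:sector}, since each $\Lambda_j$ is diagonal and positive. By Lemma \ref{lem:shift}(b), the other two have time integral at least
$-\int_{-\bar\sigma}^0|\bar f|_{Q_5}^2\ge-\gamma\int_{-\bar\sigma}^0|p|^2$.
Integrating over $x$ proves \eqref{eq:rest}.

\emph{Step 3: stability and convergence.}
Since $\Phi$ is affine, \eqref{eq:LMI} gives $\Phi\le-\varepsilon I$ on $[0,\bar\tau]\times[0,\bar\sigma]$ for some $\varepsilon>0$. Integrate \eqref{eq:Phi} over $(0,T)\times\Omega$ and use \eqref{eq:Sigma} and \eqref{eq:rest}:
\begin{equation}\label{eq:final}
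E(T)+\varepsilon\int_0^T\|\varsigma(t)\|^2\dd t\le\gamma\,\mathcal N(0).
\end{equation}
The vector $\varsigma$ contains $u$ and $u_t$. Thus \eqref{eq:final} gives $\mathcal N(t)\le\gamma\mathcal N(0)$, and shows that the integral term of $\mathcal N(t)$ tends to zero. Moreover, $F$ is linear in $\varsigma$, so \eqref{eq:energy} gives $\dot E+2E\le\gamma\|\varsigma\|^2$. Therefore
\[
E(t)\le e^{-2t}E(0)+\gamma\int_0^te^{-2(t-s)}\|\varsigma(s)\|^2\dd s\longrightarrow0
\]
by \eqref{eq:final} and dominated convergence.
\end{IEEEproof}

The following remarks relate Theorem \ref{thm:main} to \cite{HZWW}.

\begin{remark}\label{rem:dict}
In the notation of \cite{HZWW}, $\Sigma+\Gamma$ is the quadratic form of $\Phi_0+\Phi_1+\Phi_3$. The mRNA parts of $\Phi_2$, $\Phi_4$ and $\Phi_5$ give $\psi_1+\psi_2$, $\psi_3+\psi_4$ and $\psi_5$, respectively. To check this, use $\Delta_7^T\varsigma=\beta$, $\Delta_8^T\varsigma=\alpha$ and
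\begin{align*}
(\Delta_1+\tau\Delta_2)^T\varsigma&=\col(a,J),&
(\Delta_3+\tau\Delta_2)^T\varsigma&=\col(b,J),\\
(\Delta_4+\tau\Delta_5)^T\varsigma&=\col(J,hJ),&
\Delta_6^T\varsigma&=\col(0,a-b).
\end{align*}
The protein parts give $\Psi_p$, with $\Theta_i$ in place of $\Delta_i$.
\end{remark}

\begin{remark}
The following parts of the original argument have been removed.
\begin{enumerate}
\item By \eqref{eq:M}, the matrix $M_j$ merely changes $R_j$ into $R_j+M_j/2$ in \eqref{eq:average}. This eliminates the triple-integral functional $V_5$, the three-part decomposition of its derivative and the double-integral Jensen inequality, that is, (14) and (25)--(30) of \cite{HZWW}.
\item The triangle inequality in \eqref{eq:R} takes the place of the reciprocally convex lemma. The weights $1/\theta$ and $1/(1-\theta)$ never occur, so the delay may take the values $0$ and $\bar\tau$ without a limiting argument.
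\item Step 1 replaces (10), (15)--(17) and (31)--(34) of \cite{HZWW}. Its Lemma 4, which involves the third-order derivatives $\partial_k^2u_t$, is not needed.
\item No Lyapunov--Krasovskii stability theorem is invoked. Stability and convergence follow directly from \eqref{eq:energy} and \eqref{eq:final}.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:const}
If $\mu_1=0$, then $\kappa_1$ may be arbitrary. Keep $a$, $c=w(t-\tau(t))$ and $v$ as in the proof, but evaluate $\Psi_m$ at the vertex $\tau=h$, with $b=z=c$ and $y=(a+c)/2$. The term containing $\kappa_1$ vanishes. With $X=R_1+M_1/2$, one gets
\[
\psi_2=|\col(a,ha)|_{Q_2}^2-|\col(c,hc)|_{Q_2}^2,\quad
\psi_3\ge\tfrac{h^2}{2}\bigl(|a|_{R_3}^2-|c|_{R_3}^2\bigr),\quad
\psi_4+\psi_5\ge h^2|v|_X^2-|a-c|_X^2 .
\]
Since $|a-c|_X^2\le h\int_{t-h}^t|\dot w|_X^2$, Lemma \ref{lem:shift} with $\mu=0$ again gives \eqref{eq:rest}. Steps 1 and 3 are unchanged. Likewise, $\kappa_2$ may be arbitrary if $\mu_2=0$.
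\end{remark}

\section{Illustrative examples}

The first example explains the correction of $\tilde M_j$. The second concerns the designs reported in \cite{HZWW}.

\begin{example}\label{ex:misprint}
Inequality (27) of \cite{HZWW} asserts that
\[
(\bar\tau-\tau)\int_\Omega\int_{t-\tau}^t|m_t(s,x)|_{M_1}^2\dd s\dd x
\ge\kappa_1\frac{\bar\tau-\tau}{\bar\tau}\int_\Omega|\alpha|_{M_1^\sharp}^2\dd x .
\]
Take $t=0$, $0<\tau<\bar\tau$ and the history $m(s,x)=s\,\omega(x)$, where $\omega\ne0$ is smooth and vanishes on $\partial\Omega$. Then $\alpha=\col(\tau\omega,0)$, and the inequality reduces to $\kappa_1\tau\le\bar\tau$. It can therefore hold for all admissible delays only if $\kappa_1\le1$. Lemma \ref{lem:bessel} shows that it does hold with $\kappa_1=1$. With the printed value $\kappa_1=1/\bar\tau$, it fails whenever $\bar\tau^2<\tau<\bar\tau$, for instance at $\bar\tau=1/2$ and $\tau=1/3$. This refutes a step of the original proof; it is not a counterexample to the printed theorem.
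\end{example}

\begin{example}
The two designs in \cite[Section IV]{HZWW} have $\mu_1=\mu_2=2$, with $\bar\tau=\bar\sigma=3$ in the first and $\bar\tau=\bar\sigma=1$ in the second. The printed LMIs then correspond to $\kappa_j=1/3$ and $\kappa_j=1$, so both fall under Theorem \ref{thm:main}. Given the feasibility reported there, which we have not recomputed, the estimation errors and their spatial gradients tend to zero in $L^2(\Omega)$.
\end{example}

\section{Conclusions}

The observer criterion of \cite{HZWW}, with its duplicated division removed, follows for all delay bounds from one energy identity, two terms of Bessel's inequality and a change of variables in time. The same proof gives the criterion as printed when both delay bounds are at least $5/6$. It needs no triple-integral functional, and it yields global stability and convergence of the estimation error in $H^1$.

\end{document}
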